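# Cold Posteriors Predict Like a Bayesian Only Under Dirichlet Products

Claude

*Autonomous unpublished manuscript*

## Abstract

On any one dataset, a tempered posterior can be rewritten as a Bayesian posterior, with a prior that changes whenever a data point is added. We ask when a single Bayesian model, fixed in advance, makes the same predictions as the tempered posterior on every dataset. We answer this completely for classification with positive likelihoods, with no regularity assumption on the prior. Such a model exists at one temperature $T\ne1$ if and only if one exists at every temperature. This happens exactly when the label probabilities are constant multiples of products of coordinates of distinct, independent Dirichlet vectors. Consequently, no fixed prior and likelihood reproduce the tempered predictions of a standard Bayesian neural network. We prove a similar impossibility for regression. In classification, whenever no Bayesian model matches the tempered predictions, some Bayesian model has smaller expected cumulative loss under every label distribution.

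## 1 Introduction

Bayesian neural networks often predict better when the likelihood is raised to a power $\lambda=1/T>1$. This is the cold posterior effect (CPE) of Wenzel et al. (2020), and it raises the question of whether tempering is compatible with Bayesian inference. Zhang (2024, Proposition 2.4), extending Zeno et al. (2021), gives a positive answer for each dataset separately. The tempered posterior is the ordinary posterior for the likelihood and prior

$$
q(y|x,\theta,\lambda)\propto p(y|x,\theta)^\lambda,\qquad q(\theta|X,\lambda)\propto p(\theta)\prod_{x\in X}\int p(y|x,\theta)^\lambda\,dy ,
$$

where $X$ lists the training inputs.

This prior gains a factor with every new observation. Moreover, the predictions in which the CPE is measured average the original likelihood $p$, rather than $q$. The identity therefore leaves a question open: *is there one Bayesian model, chosen before the data arrive, that makes the tempered predictions?* We allow this model any parameter space, prior and likelihood.

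Earlier work mostly compares distributions over parameters, or seeks approximate replacements for tempering. Aitchison (2021) derives tempered likelihoods from a model of data curation, and McAlinn and Takanashi (2026) ask which loss-based posteriors are ordinary posteriors. Kapoor et al. (2022) and Marek et al. (2024) design Dirichlet-based models whose performance approaches that of cold posteriors. Wilson and Izmailov (2020, Section 8.3) point out that equal posteriors can give different predictions. McLatchie et al. (2024) show that the influence of the temperature on predictions vanishes asymptotically under posterior concentration. To our knowledge, exact equivalence of the predictions has not been characterized.

Our answer also adds to the characterizations of Dirichlet priors. Earlier ones restrict the information that predictions may use (Zabell, 1982; Hill et al., 1987), or assume independence of parameters (Geiger and Heckerman, 1997). We assume neither. The rational functions in our proof are affine versions of the Horn maps that describe models with rational maximum likelihood estimators (Huh, 2014; Duarte et al., 2021). Here rationality has to be proved.

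**Contributions.** **(i)** We determine all classification models with positive likelihoods whose tempered predictions are Bayesian, and show that a single temperature decides the matter (Section 3). **(ii)** We show that continuous classifiers and smooth regression models qualify only in degenerate cases (Section 4). **(iii)** We show that every other tempered classifier is strictly dominated by a Bayesian one (Section 5).

## 2 Background

### 2.1 Notation and assumptions

A *model* consists of a proper prior on a measurable space $\Theta$ and a likelihood $p(y|x,\theta)>0$, where $x\in\mathcal X\subseteq\mathbb R^d$ and $y\in\mathcal Y$. The label set is finite except in Section 4.2. Plain expectations and the phrase "almost surely" refer to the prior. A dataset $D=((x_1,y_1),\dots,(x_n,y_n))$ is any finite sequence, with repetitions allowed.

For $s\in\mathbb C^K$ and $S\subseteq\{1,\dots,K\}$, we write $s_S=\sum_{j\in S}s_j$. The indicator vector of $S$ is $1_S$, the unit vectors are $e_j$, and $\Omega=(0,\infty)^K$.

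### 2.2 Tempered prediction

For $\lambda>0$, the tempered posterior and its prediction rule are

$$
p_\lambda(d\theta|D)\propto p(D|\theta)^\lambda\,p(d\theta),\qquad p_\lambda(y|x,D)=\int p(y|x,\theta)\,p_\lambda(d\theta|D).
$$

The CPE is defined through the Bayes loss $\mathbb E_\nu[-\ln p_\lambda(y|x,D)]$, where $\nu$ generates the data. Given the inputs, the rule assigns to the labels the joint probability, or density,

$$
Q_\lambda(D)=\prod_{k=1}^n p_\lambda(y_k|x_k,D_{<k}).
$$

**Definition 2.1.** The rule $p_\lambda$ is *Bayesian* if there are a prior $\pi'$, on any space, and a likelihood $p'$ such that, for every finite input sequence, $Q_\lambda$ is the law of labels generated by $\phi\sim\pi'$ and independent draws $y_k\sim p'(\cdot|x_k,\phi)$. The rule is *order-invariant* if $Q_\lambda(D)$ is unchanged by reordering $D$.

Thus a Bayesian rule agrees, at every sample size, with the untempered posterior predictive of one fixed model. If the prior is tempered as well and stays proper, our results apply with the tempered prior in place of the original one.

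## 3 Tempered predictions are Bayesian exactly for Dirichlet products

> **Section Overview.** We define Dirichlet products and state the characterization (Theorem 3.2). Proposition 3.3 explains why one temperature is enough. Proofs are in Appendix A.

**Definition 3.1.** A model is a *Dirichlet product* on a finite set $\mathcal X_0\subseteq\mathcal X$ if, jointly over $j=(x,y)\in\mathcal X_0\times\mathcal Y$,

$$
\big(p(y|x,\theta)\big)_j\ \overset{d}{=}\ \Big(w_j\prod_{a\in I_j}U_{a,k(a,j)}\Big)_j. \tag{1}
$$

Here the $U_a$ are finitely many independent Dirichlet vectors, each with at least two coordinates and with parameters $\alpha_{a,k}>0$. The weights $w_j>0$, the possibly empty sets $I_j$ and the indices $k(a,j)$ are deterministic.

One may picture $U_a$ as the unknown bias of a die. An observation reveals the faces of some dice, and it rolls no die twice.

**Theorem 3.2.** For any classification model, the following are equivalent.

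1. The rule $p_\lambda$ is Bayesian for some $\lambda\neq1$.
2. The rule $p_\lambda$ is order-invariant for some $\lambda\neq1$.
3. The model is a Dirichlet product on every finite set of inputs.
4. The rule $p_\lambda$ is Bayesian for every $\lambda>0$.

In this case the matching Bayesian model is (1), with every $\alpha_{a,k}$ replaced by $\alpha_{a,k}/\lambda$.

**Examples.** Categorical models with Dirichlet or Dirichlet-tree priors are Dirichlet products. So are fully observed Bayesian networks with independent Dirichlet priors on their conditional distributions. The dice need not be arranged in a tree. For independent Beta variables $U,V,W$, another example is given by the five probabilities

$$
UVW,\quad(1-U)(1-V)(1-W),\quad U(1-V),\quad V(1-W),\quad W(1-U).
$$

Conjugacy is not sufficient. Take the probabilities $(U^2,\,2U(1-U),\,(1-U)^2)$ with $U$ uniform. At $\lambda=2$, the label sequence $(1,2)$ has probability $5/63$, whereas $(2,1)$ has probability $6/63$.

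The difficult implication is $2\Rightarrow3$. For random variables $A_1,\dots,A_K\in(0,1]$, put

$$
Z(s)=\mathbb E\prod_jA_j^{s_j},\qquad F=\ln Z,\qquad m_j(s)=\frac{Z(s+e_j)}{Z(s)}.
$$

Suppose the $A_j$ are the likelihoods of $K$ observations, up to a common constant. Up to the same constant, $m_j(\lambda n)$ is then the tempered prediction after counts $n$. Swapping the last two observations in an order-invariant rule gives

$$
m_i(s)\,m_j(s+\lambda e_i)=m_j(s)\,m_i(s+\lambda e_j)\qquad\text{for all }i,j\text{ and }s\in\lambda\mathbb N_0^K. \tag{2}
$$

This is the usual predictive condition for exchangeability (Fortini et al., 2000). At $\lambda=1$ it holds for every prior.

**Proposition 3.3.** If (2) holds for one $\lambda\ne1$, then

$$
\partial_i\partial_j(\partial_i-\partial_j)F=0\quad\text{on }\Omega,\text{ for all }i,j. \tag{3}
$$

Moreover, $F(s)=\sum_{S\ne\emptyset}\varphi_S(s_S)$ for real-analytic functions $\varphi_S$ on $(0,\infty)$.

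Equation (3) no longer contains $\lambda$. Combined with the normalization $\sum_jm_j=1$, it forces the $m_j$ to be rational. We then split off the Dirichlet vectors one at a time.

**Insight 1.** Whenever tempering amounts to a fixed change of model, that change can be taken to be a rescaling of Dirichlet pseudo-counts.

## 4 Neural networks and smooth regression models are excluded

> **Section Overview.** We show that Dirichlet products cannot share information gradually between inputs, and we derive an analogous result for regression. Proofs are in Appendix B.

### 4.1 Classification

**Corollary 4.1.** Let $\mathcal Y=\{0,1\}$ and $\lambda\ne1$. Then $p_\lambda$ is Bayesian if and only if the inputs at which $p(1|x,\theta)$ is not almost surely constant can be divided into groups $g$ with the following property. There are independent Beta variables $U_g$ such that, for each $x\in g$, either $p(1|x,\theta)=U_g$ almost surely or $p(1|x,\theta)=1-U_g$ almost surely.

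In other words, the binary model must be a lookup table. For any number of labels, continuity rules out learning the dependence on the input.

**Theorem 4.2.** Let $\mathcal X$ be connected, and let $p(y|x,\theta)$ be continuous in $x$ for all $y,\theta$. If $p_\lambda$ is Bayesian for some $\lambda\ne1$, then $p(y|x,\theta)/p(y|x',\theta)$ is almost surely constant for all $x,x',y$.

**Classification example.** Consider a softmax network with continuous activations on a connected input space, and a prior of full support, such as a Gaussian. By continuity in $\theta$, the ratios in Theorem 4.2 would be the same for all weights. They equal one when the output layer is zero. Hence, unless every network in the class has constant output, $p_\lambda$ is Bayesian only at $\lambda=1$. This does not depend on allowing repeated inputs: $Q_\lambda$ is continuous in the inputs, so order-invariance fails on a nonempty open set of input sequences.

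### 4.2 Regression

**Theorem 4.3.** Let $\mathcal Y$ be an interval and fix $x$. Suppose the density $p(y|x,\theta)$ is positive and bounded uniformly in $(y,\theta)$. Suppose also that on each compact subinterval of $\mathcal Y$,

$$
|\ln p(u|x,\theta)-\ln p(v|x,\theta)|\le G(\theta)|u-v|\quad\text{for some }G\text{ with }\mathbb E\,G^3<\infty.
$$

If $p_\lambda$ is Bayesian for some $\lambda\ne1$, then $p(\cdot|x,\theta)$ is almost surely equal to one fixed density.

**Regression example.** The assumptions hold for $\mathcal N(f_\theta(x),\sigma^2)$ with fixed $\sigma$ and $\mathbb E|f_\theta(x)|^3<\infty$. This covers linear regression, Gaussian processes and ReLU networks with Gaussian priors. If $f_\theta(x)$ is random for some $x$, the tempered predictions are Bayesian only at $\lambda=1$.

## 5 Non-Bayesian tempered predictions are dominated

> **Section Overview.** We combine Theorem 3.2 with an information projection to obtain a dichotomy for predictive loss. The proof is in Appendix C.

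Fix an input distribution $\nu_X$ with finite support $\mathcal X_0$. For a prediction rule $r$ and a distribution $\nu$ with input marginal $\nu_X$, define the expected cumulative Bayes loss

$$
\mathcal R_n(r,\nu)=\sum_{k=0}^{n-1}\mathbb E_{D\sim\nu^k}\,\mathbb E_{(x,y)\sim\nu}[-\ln r(y|x,D)].
$$

**Corollary 5.1.** Let $\lambda\ne1$. If the model is not a Dirichlet product on $\mathcal X_0$, there are $\varepsilon>0$ and $n_0$ with the following property. For every $n\ge n_0$, some prior on conditional label distributions has an untempered posterior predictive $r$ satisfying

$$
\mathcal R_n(r,\nu)\le\mathcal R_n(p_\lambda,\nu)-\varepsilon\qquad\text{for every }\nu\text{ with input marginal }\nu_X.
$$

If the model is a Dirichlet product on $\mathcal X_0$, no rule satisfies this inequality for any $n$ and $\varepsilon>0$.

**Insight 2.** Cooling may well improve on the original posterior. Outside the Dirichlet products, a suitable untempered model improves on cooling, whatever the true label distribution is.

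## 6 Conclusions and limitations

Every tempered posterior is a Bayesian posterior on a given dataset. In classification, its predictions come from one fixed Bayesian model exactly when the original model is a Dirichlet product.

The results concern exact equivalence for the rule that defines the CPE. They do not exclude close approximations or priors that change with the training inputs. Nor do they cover rules that also temper the likelihood at test time; for Gaussian regression with fixed noise, that modified rule is Bayesian. Positivity of the likelihood is needed, since $\{0,1\}$-valued likelihoods are unaffected by tempering. Finally, the prior in Corollary 5.1 may depend on the horizon, and we give no lower bound on $\varepsilon$.

## Appendix

## A Proofs for Section 3

### A.1 Proof of Proposition 3.3

The function $Z$ is holomorphic and bounded on $\mathbb H=\{z\in\mathbb C^K:\operatorname{Re}z\in\Omega\}$. We will see that (2) makes a positively weighted local average of the left side of (3) vanish. The next lemma lets us remove the average, even though $Z$ may have complex zeros. It uses the rescaling of subharmonic functions familiar from the theorem of supports (Hörmander, 1983, Chapter 16).

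**Lemma A.1.** Let $W\not\equiv0$ be bounded and holomorphic on $\mathbb H$, and let $\rho>0$. There are $a,b\in\mathbb R^K$ and balls of radius $\rho$ in $\mathbb H$, with centres $\zeta_k$, such that, locally uniformly for $|\xi|<\rho$,

$$
\frac{Z(\zeta_k+\xi)}{Z(\zeta_k)}\to e^{a\cdot\xi},\qquad \frac{W(\zeta_k+\xi)}{W(\zeta_k)}\to e^{b\cdot\xi}.
$$

*Proof.* *Step 1: growth rates.* Normalize so that $|W|\le1$. For $f\in\{Z,W\}$, let $M_f(s)=\sup_{\eta\in\mathbb R^K}|f(s+i\eta)|\in(0,1]$. By the three lines theorem, $\ln M_f$ is convex on $\Omega$. Therefore

$$
h_f(s)=\lim_{t\to\infty}t^{-1}\ln M_f(ts)
$$

is finite, convex and positively homogeneous. The slopes of $t\mapsto\ln M_f(ts)$ are at most $h_f(s)$, and $M_f\le1$. Hence $|f(z)|\le e^{h_f(\operatorname{Re}z)}$. Fix $s\in\Omega$ at which $h_Z$ and $h_W$ are differentiable, and call their gradients $a$ and $b$.

*Step 2: the bounds are nearly attained.* Since $M_Z=Z$ on $\Omega$, we have $\ln Z(ts)=th_Z(s)-o(t)$.

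For $W$ we use the Phragmén–Lindelöf theorem in the following form. If $g$ is holomorphic with $|g|\le1$ on the right half-plane, and $\limsup_{t\to+\infty}t^{-1}\ln|g(t)|\le\tau$, then $|g(t)|\le e^{\tau t}$ for all $t>0$.

If this hypothesis held with $\tau=h_W(s)-1/k$ for all the functions $g(t)=W(ts+i\eta)$, we would obtain $h_W(s)\le\tau$, which is false. So there are $\eta_k\in\mathbb R^K$ and $t_k\ge k(1+|\eta_k|)$ with

$$
\ln|W(t_ks+i\eta_k)|\ge t_kh_W(s)-t_k/k.
$$

Put $d_k=1+|\eta_k|+t_k/k+|\ln Z(t_ks)-t_kh_Z(s)|$ and $r_k=\sqrt{d_kt_k}$. Then $r_k\to\infty$, $d_k=o(r_k)$ and $r_k=o(t_k)$.

*Step 3: rescaling.* On the unit ball of $\mathbb C^K$, consider the subharmonic functions

$$
u_k(\xi)=\frac{\ln|W(t_ks+r_k\xi)|-t_kh_W(s)}{r_k}-b\cdot\operatorname{Re}\xi .
$$

Differentiability of $h_W$ gives $\sup u_k\le o(1)$. Step 2 gives $u_k(i\eta_k/r_k)\ge-o(1)$, where $\eta_k/r_k\to0$. By the sub-mean inequality, $u_k\to0$ in $L^1(|\xi|<2/3)$.

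The positive measures $\Delta u_k$ therefore have mass tending to zero on $|\xi|\le3/5$. The Newtonian potentials of these restricted measures tend to zero in $W^{1,1}_{\rm loc}$, and the harmonic remainders tend to zero in $L^1(|\xi|<3/5)$. Hence $\nabla u_k\to0$ in $L^1(|\xi|<1/2)$. The same argument applies to $Z$, with $a$ in place of $b$ and $0$ in place of $\eta_k$.

*Step 4: choice of the centres.* Let $V_Z=\ln|Z|-a\cdot\operatorname{Re}z$ and $V_W=\ln|W|-b\cdot\operatorname{Re}z$. By Step 3, the mean of $|\nabla V_Z|+|\nabla V_W|$ over $|z-t_ks|<r_k/2$ tends to zero. Disjoint balls of radius $\rho$ fill a fixed fraction of this region. We can thus choose one of them, with centre $\zeta_k$, on which the integral tends to zero.

By the Poincaré inequality, suitable constant multiples $f_k$ of $W(\zeta_k+\xi)e^{-b\cdot\xi}$ satisfy $\ln|f_k|\to0$ in $L^1(|\xi|<\rho)$. The sub-mean inequality makes them locally uniformly bounded. Every subsequential limit has modulus one and is therefore constant. Thus $f_k/f_k(0)\to1$ locally uniformly. The same holds for $Z$. ∎

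*Proof of (3).* Let $i\ne j$. Clearing denominators in (2) gives

$$
Z(z+e_i)Z(z+\lambda e_j)Z(z+\lambda e_i+e_j)=Z(z+e_j)Z(z+\lambda e_i)Z(z+e_i+\lambda e_j) \tag{4}
$$

on $\lambda\mathbb N^K$. By the Blaschke condition, a bounded holomorphic function on the right half-plane that vanishes on $\lambda\mathbb N$ is zero. Applying this one variable at a time extends (4) to $\mathbb H$.

By analyticity, it suffices to prove (3) for $Z(z+\mathbf 1)/Z(\mathbf 1)$, where $\mathbf 1=(1,\dots,1)$. This function has the same form under a tilted law, and it satisfies (4). We may therefore assume that each derivative of $Z$ is bounded on $\mathbb H$. With $\mathcal D=\partial_i\partial_j(\partial_i-\partial_j)$, we then have $\mathcal D\ln Z=W/Z^3$ for a bounded holomorphic $W$.

Set $\rho=2(1+\lambda)$. For $f$ holomorphic on $|\xi|<\rho$, define

$$
\mathcal Lf=f(e_i)+f(\lambda e_j)+f(\lambda e_i+e_j)-f(e_j)-f(\lambda e_i)-f(e_i+\lambda e_j).
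$$

Writing $H=\partial_i\partial_jf$, we have

$$
\mathcal Lf=\int_0^\lambda\!\!\int_0^1\big[H(ue_i+ve_j)-H(ve_i+ue_j)\big]\,dv\,du .
$$

The square $[0,\min(1,\lambda)]^2$ contributes zero by antisymmetry. The remaining rectangle has positive area because $\lambda\neq1$, and $u-v$ has constant sign on it. The bracket equals $\int_v^u\mathcal Df(te_i+(u+v-t)e_j)\,dt$. Consequently

$$
\mathcal Lf=\pm\int\mathcal Df\,d\mu \tag{5}
$$

for a fixed nonzero finite positive measure $\mu$ with compact support in $\{\xi\in\mathbb R^K:|\xi|<\rho\}$.

Suppose $W\not\equiv0$, and apply Lemma A.1 with radius $2\rho$. For large $k$, the function $Z(\zeta_k+\xi)/Z(\zeta_k)$ has a holomorphic logarithm $f_k$ on $|\xi|<\rho$, with $f_k\to a\cdot\xi$. By (4), $\mathcal Lf_k\in2\pi i\mathbb Z$. Since $\mathcal L$ annihilates linear functions, $\mathcal Lf_k\to0$. Thus $\mathcal Lf_k=0$ for large $k$, and (5) gives

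$$
0=\int\frac{W(\zeta_k+\xi)}{W(\zeta_k)}\,\frac{Z(\zeta_k)^3}{Z(\zeta_k+\xi)^3}\,\mu(d\xi)\ \longrightarrow\ \int e^{(b-3a)\cdot\xi}\,\mu(d\xi)>0 .
$$

This contradiction proves (3).

*Proof of the decomposition.* Every smooth function of the form $\varphi(s_S)$ satisfies (3). Write $\partial_S=\prod_{i\in S}\partial_i$, and process the nonempty sets in order of decreasing size. Suppose the current remainder $\tilde F$ satisfies (3), and that $\partial_{S'}\tilde F=0$ for all sets $S'$ already processed.

For the next set $S$, the function $\partial_S\tilde F$ is annihilated by $\partial_k$ for $k\notin S$, and by $\partial_i-\partial_j$ for $i,j\in S$. It is therefore an analytic function of $s_S$ alone. Let $\varphi_S$ be an $|S|$-fold antiderivative of this function, and subtract $\varphi_S(s_S)$. This makes $\partial_S\tilde F$ vanish. The earlier conditions are preserved, since no earlier set is contained in $S$. The final remainder is constant and can be absorbed into any $\varphi_S$. ∎

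### A.2 The predictions are rational

Consider functions on $\Omega$ of the form

$$
m_j(s)=\prod_{S\ni j}g_S(s_S),\qquad \sum_jm_j=1, \tag{6}
$$

where each $g_S$ is positive and real-analytic on $(0,\infty)$. We write $m_S=\sum_{j\in S}m_j$.

**Lemma A.2.** Each $g_S$ extends to a meromorphic function of finite order on $\mathbb C$.

*Proof.* We use Poincaré's method of continuation through a functional equation. Put $\tilde g_S(t)=g_S(|S|+t)$ and $\beta=1-1/(2K)$. Given $S$, let $v_j=1/|S|$ for $j\in S$ and $v_j=-1/(2K)$ otherwise. Then $v_S=1$, and $|v_{S'}|\le\beta$ for all $S'\ne S$. Evaluating (6) at $\mathbf 1+tv$ gives, near $t=0$,

$$
\tilde g_S(t)=\frac{1-\sum_{j\notin S}\prod_{S'\ni j}\tilde g_{S'}(v_{S'}t)}{\sum_{j\in S}\prod_{S'\ni j,\,S'\ne S}\tilde g_{S'}(v_{S'}t)}.
$$

The denominator is positive at zero. So if all the $\tilde g_S$ are meromorphic on $|t|<R$, they are meromorphic on $|t|<R/\beta$, and hence on $\mathbb C$.

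Let $\mathcal T(R)$ be the largest of their Nevanlinna characteristics. The standard bounds for sums, products and quotients give $\mathcal T(R)\le C\,\mathcal T(\beta R)+C$. Thus $\mathcal T$ grows at most polynomially. ∎

A *row* is a pair $r=(S_r,\alpha_r)$ such that $g_{S_r}$ has order $c_r\ne0$ at $-\alpha_r\in\mathbb C$. Zeros give *positive* rows and poles give *negative* rows. Put $\ell_r(s)=s_{S_r}+\alpha_r$. Two rows belong to the same *class* if the functions $\ell_r/m_{S_r}$ coincide on $\Omega$. We write $\sigma_{\mathcal C}$ for the common function of a class $\mathcal C$. Different rows in one class necessarily have different sets.

**Lemma A.3.** Each class satisfies

$$
\sum_{r\in\mathcal C}c_r1_{S_r}=0. \tag{7}
$$

There are finitely many rows, and every $\alpha_r$ is real and nonnegative.

*Proof.* By (6), $\partial_i\ln m_j=\partial_j\ln m_i$. Differentiating $\sum_jm_j=1$ therefore gives $\sum_jm_j\partial_j\ln m_i=0$. So $m$ is constant along its own flow, which must consist of straight lines:

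$$
\prod_{S\ni j}g_S\big(s_S+\tau m_S(s)\big)=m_j(s).
$$

This holds for $\tau\ge0$, and hence as an identity of meromorphic functions of $\tau\in\mathbb C$. There are countably many classes, so we can choose $s$ at which the analytic functions $\sigma_{\mathcal C}$ take distinct values. The order of the left side at $\tau=-\sigma_{\mathcal C}(s)$ is the $j$-th coordinate of the sum in (7), and it must be zero.

By (7), each class contains rows $(S,\alpha)$ and $(S',\alpha')$ with $S\ne S'$. The ratio $(s_S+\alpha)/(s_{S'}+\alpha')=m_S/m_{S'}$ is real on $\Omega$. Since $s_S$ and $s_{S'}$ are linearly independent, $\alpha$ and $\alpha'$ are real. This applies to every row. Positivity of $g_S$ on $(0,\infty)$ then gives $\alpha\ge0$.

Suppose another class contained rows $(S,\gamma)$ and $(S',\gamma')$ with the same two sets. Subtraction would give $(\alpha-\gamma)/m_S=(\alpha'-\gamma')/m_{S'}$ with $\alpha\ne\gamma$. The ratio above would then be constant, which is impossible. Hence there are finitely many classes, and each is finite. ∎

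**Lemma A.4.** If each $m_j$ has a positive limit at $0$, then

$$
m_j(s)=w_j\prod_{r:\,j\in S_r}\ell_r(s)^{c_r},\qquad w_j>0,\quad\alpha_r>0. \tag{8}
$$

*Proof.* By Lemmas A.2 and A.3 and Hadamard's factorization theorem, $m_j$ has this product form with $e^{E_j(s)}$ in place of $w_j$, for a real polynomial $E_j$.

Suppose the set $J$ of indices with nonconstant $E_j$ is nonempty. Choose a ray $ts$ on which all these polynomials remain nonconstant. Since $m_j\le1$, they tend to $-\infty$ along it. Then $\sum_{j\in J}m_j(ts)$ is positive and decays at least exponentially. But it equals the rational function $1-\sum_{j\notin J}m_j(ts)$, a contradiction.

The factors of $m_j$ with $\alpha_r=0$ form a homogeneous function with a finite positive limit at $0$. Such a function is constant. By unique factorization, there are no such factors. ∎

### A.3 Splitting off one Dirichlet vector

**Lemma A.5.** Let $m$ have the form (8), with at least one row and with $\sum_jm_j=1$. Then some class contains a negative row whose set is a disjoint union of at least two sets of positive rows in that class.

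*Proof.* The family has the form (6), so Lemma A.3 applies.

*Step 1: isolating a class.* Fix a class $\mathcal C$ and a point $s$ at which the functions $\sigma$ take distinct values. Put $s^*=s-\sigma_{\mathcal C}(s)m(s)$. For a row $r$ in a class $\mathcal C'$,

$$
\ell_r(s^*)=\ell_r(s)\big(1-\sigma_{\mathcal C}(s)/\sigma_{\mathcal C'}(s)\big).
$$

This vanishes exactly when $\mathcal C'=\mathcal C$. By (7), every other class contributes the same positive factor to $m_j$ at $s^*$ as at $s$. Identify the rows of $\mathcal C$ with their sets. Using (7) again, we obtain for $u\in\Omega$

$$
\bar m_j(u):=\lim_{\epsilon\to0}m_j(s^*+\epsilon u)=\bar w_j\prod_{S\in\mathcal C,\,S\ni j}u_S^{c_S},\qquad\bar w_j>0.
$$

The rational identities for $m$ pass to the limit. Thus $\sum_j\bar m_j=1$, and $\bar m_S/\bar m_{S'}=u_S/u_{S'}$ for $S,S'\in\mathcal C$.

*Step 2: a minimal negative set.* By (7), $\mathcal C$ contains a negative set. Let $N$ be one that is minimal under inclusion, and let $\mathcal P=\{P\in\mathcal C:P\subsetneq N\}$. All sets in $\mathcal P$ are positive. For $j\in N$, put $d_j=\sum_{P\in\mathcal P,\,P\ni j}c_P$.

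Take $u_j=\epsilon z_j$ on $N$, with $z_j>0$, and $u_j=1$ elsewhere. For $j\in N$,

$$
\bar m_j(u)=\epsilon^{c_N+d_j}\big(z_N^{c_N}q_j(z)+o(1)\big),\qquad q_j(z)=b_j\prod_{P\in\mathcal P,\,P\ni j}z_P^{c_P},
$$

with constants $b_j>0$. Since $\bar m_j\le1$, we have $d:=\min_{j\in N}d_j\ge-c_N\ge1$. Let $J=\{j\in N:d_j=d\}$ and $q=\sum_{j\in J}q_j$. Letting $\epsilon\to0$ in $\bar m_P/\bar m_N=u_P/u_N$ yields

$$
\sum_{j\in J\cap P}\frac{q_j}{q}=\frac{z_P}{z_N}\qquad(P\in\mathcal P).
$$

Multiply by $c_P$ and sum over $P$. This gives $\sum_Pc_Pz_P=d\,z_N$, so $J=N$. Furthermore,

$$
\nabla\ln q=\sum_Pc_P\Big(\sum_{j\in P}\frac{q_j}q\Big)\frac{1_P}{z_P}=\frac{d\,1_N}{z_N}.
$$

After multiplying the $b_j$ by a common constant, we therefore have the polynomial identities

$$
\sum_{j\in N}q_j=z_N^d,\qquad \sum_{j\in P}q_j=z_Pz_N^{d-1}. \tag{9}
$$

The second sum is divisible by $z_P^{c_P}$, so $c_P=1$. Every $j\in N$ thus lies in exactly $d$ members of $\mathcal P$.

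*Step 3: the partition.* Call two indices *twins* if they lie in the same members of $\mathcal P$. Evaluating the first identity in (9) at $z=e_j$ shows that the $b_j$ sum to one over each group of twins.

Fix $P\in\mathcal P$ and $i\in P$. By (9),

$$
\sum_{j\in N\setminus P}q_j=z_{N\setminus P}\,z_N^{d-1}.
$$

Compare the coefficients of $z_i^{d-1}$. An index $j\notin P$ shares at most $d-1$ sets with $i$. It contributes only if it shares exactly $d-1$. In that case it contributes $b_jz_{P'}$, where $P'$ is its one set that does not contain $i$. Summing over groups of twins expresses $z_{N\setminus P}$ as a sum of forms $z_{P'}$, each with coefficient one. Hence $N\setminus P$ is a disjoint union of members of $\mathcal P$. ∎

The identities (9) are an instance of strict linear precision (Clarke and Cox, 2020). Step 3 was suggested by the theorem that simple 0/1-polytopes are products of simplices (Kaibel and Wolff, 2000).

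### A.4 Proof of Theorem 3.2

The implications $4\Rightarrow1\Rightarrow2$ are immediate.

*Proof of $3\Rightarrow4$.* In the representation (1), put

$$
P_{a,k}=\{j:a\in I_j,\ k(a,j)=k\},\qquad N_a=\bigcup_kP_{a,k},\qquad \alpha_a=\sum_k\alpha_{a,k}.
$$

The Dirichlet moment formula shows that the prediction after real counts $s$ is

$$
w_j\prod_{a\in I_j}\frac{\alpha_{a,k(a,j)}+s_{P_{a,k(a,j)}}}{\alpha_a+s_{N_a}}. \tag{10}
$$

Evaluating this at $s=\lambda n$ is the same as evaluating it at $s=n$ with parameters $\alpha/\lambda$. The new parameters define a valid model. Indeed, Dirichlet laws have full support, so for each $x$ the right sides of (1) sum to one identically on the product of simplices.

We have thus found a matching prior on the label probabilities over each finite $\mathcal X_0$. Its moments are the numbers $Q_\lambda(D)$, so these priors are consistent as $\mathcal X_0$ varies. Kolmogorov's extension theorem gives one prior for all of $\mathcal X$.

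*Proof of $2\Rightarrow3$.* Fix $\mathcal X_0$ and set $A_j=p(y|x,\theta)/|\mathcal X_0|$ for $j=(x,y)$. Then (2) holds and $\sum_jm_j=1$. Proposition 3.3 gives (6), with $g_S(t)=e^{\varphi_S(t+1)-\varphi_S(t)}$. Each $m_j$ is continuous and positive on the closed orthant, so Lemma A.4 gives (8).

We show by induction on $\sum_r|c_r|$ that every family (8) with sum one has the form (10). If there are no rows, this is clear. Otherwise Lemma A.5 provides a partition $N=P_1\sqcup\dots\sqcup P_h$. Its rows have forms $\ell_0$ (negative) and $\ell_1,\dots,\ell_h$ (positive), with

$$
m_{P_k}/m_N=\ell_k/\ell_0 .
$$

Summing over $k$ gives $\ell_0=\sum_k\ell_k$. The ratios $\ell_k/\ell_0$ are therefore the factors of one Dirichlet vector in (10).

Define $m'_j=m_j\ell_0/(h\ell_k)$ for $j\in P_k$, and $m'_j=m_j$ for $j\notin N$. Then $m'_{P_k}=m_N/h$, so $\sum_jm'_j=1$. The family $m'$ has the form (8) with a smaller value of $\sum_r|c_r|$. This completes the induction.

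Finally, $Z(0)=1$ and the ratios $m_j$ determine all integer moments of $A$. By (10), these are the moments of a vector of the form on the right of (1). Both vectors are bounded, so they have the same law. ∎

## B Proofs for Section 4

We use the following observation about (1). If $U_a$ occurs in the probability of some label at $x$, then every coordinate of $U_a$ occurs at $x$. Otherwise, move $U_a$ from an interior point to the vertex of a missing coordinate. This deletes some positive terms of the sum over labels and leaves the others unchanged, although that sum is identically one.

### B.1 Proof of Corollary 4.1

Suppose the rule is Bayesian. By the observation, each vector used at $x$ has two coordinates, one for each label. If two vectors were used at $x$, we could set one factor of each label probability to zero, so the sum would vanish. Hence either the label probabilities are constant, or they are $w_1U$ and $w_0(1-U)$ for a Beta variable $U$. In the latter case normalization forces $w_0=w_1=1$.

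Group together the inputs whose nonconstant probabilities are almost surely equal or almost surely complementary. Representatives of finitely many different groups use different vectors in (1), so they are independent. The converse is immediate from Theorem 3.2. ∎

### B.2 Proof of Theorem 4.2

Fix $y$, and put $V_x=p(y|x,\theta)/\mathbb E\,p(y|x,\theta)$ and $C(x,x')=\mathbb E\,V_xV_{x'}$. By bounded convergence, $C$ is continuous. We show that $C(x,\cdot)$ takes countably many values.

Consider the predictions at $x$ after real counts $s$ placed at $x$ only. They are rational functions determined by the law of $p(\cdot|x,\theta)$. In lowest terms, they contain finitely many factors $s_S+\alpha$. Let $\Lambda_x$ be the countable field generated by these numbers $\alpha$.

Take any $x'$ and a representation (1) on $\{x,x'\}$, and restrict the sets $P_{a,k}$ to the labels at $x$. We claim that $\alpha_{a,k}\in\Lambda_x$ whenever $U_a$ is used at $x$. The proof is by induction on $|P_{a,k}|$, which is positive by the observation above.

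If the factor $s_{P_{a,k}}+\alpha_{a,k}$ survives when (10) is reduced, the claim holds. Otherwise it cancels a denominator $s_{N_b}+\alpha_b$. Then $\alpha_{a,k}=\sum_l\alpha_{b,l}$, and the sets $P_{b,l}$ are nonempty proper subsets of $P_{a,k}$. The claim follows from the induction hypothesis.

By the Dirichlet moment formula, $C(x,x')$ is a product over the vectors shared by $V_x$ and $V_{x'}$. If they use coordinates $k$ and $k'$ of $U_a$, the corresponding factor is

$$
\frac{\alpha_a}{\alpha_a+1}\Big(1+\frac{\mathbb 1[k=k']}{\alpha_{a,k}}\Big).
$$

So $C(x,x')\in\Lambda_x$. A continuous real function with countable range on a connected space is constant. By symmetry, $C(x,x)=C(x,x')=C(x',x')$, and therefore $\mathbb E(V_x-V_{x'})^2=0$. ∎

### B.3 Proof of Theorem 4.3

With all inputs equal to $x$, the density $Q_\lambda$ is symmetric almost everywhere. It is continuous by bounded convergence, so it is symmetric everywhere. Write $A_u=p(u|x,\theta)/\sup p$ and $L_u=\ln A_u$. Then (2), and hence Proposition 3.3, holds for every finite list of labels.

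Fix $y<y'$ and $s_1,s_2>0$, and tilt the prior by $A_y^{s_1}A_{y'}^{s_2}$. Under this law, $L_y$ has all moments and $G$ has a third moment. So $L_u$ has a third moment for every $u\in[y,y']$.

Third derivatives of $F$ are joint cumulants. Apply (3) to the list $(y,y',u,v)$ at $(s_1,s_2,\epsilon,\epsilon)$, where $u,v\in[y,y']$, and let $\epsilon\to0$. Dominated convergence gives $\operatorname{cum}(L_u,L_v,L_u-L_v)=0$. By multilinearity, the third cumulants satisfy

$$
\kappa_3(L_u)-\kappa_3(L_v)=\kappa_3(L_u-L_v).
$$

The right side is $O(|u-v|^3)$. Hence $\kappa_3(L_u)$ is constant in $u$, and $\kappa_3(L_y-L_{y'})=0$.

For the list $(y,y')$, this says that $(\partial_1-\partial_2)^3F=0$ on $(0,\infty)^2$. Proposition 3.3 gives $F=\varphi_1(s_1)+\varphi_2(s_2)+\varphi_{12}(s_1+s_2)$. Thus $\varphi_1'''$ and $\varphi_2'''$ equal the same constant $\gamma$, and for some constant $\delta$,

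$$
\operatorname{Var}_{s}(L_y-L_{y'})=(\partial_1-\partial_2)^2F=\gamma(s_1+s_2)+\delta .
$$

It follows that

$$
F(3t,t)-2F(2t,2t)+F(t,3t)=t^2(4\gamma t+\delta).
$$

Jensen's inequality gives $tF(s)\le F(ts)\le0$ for $t\ge1$, so the left side is $O(t)$. Hence $\gamma=\delta=0$, and $p(y|x,\theta)/p(y'|x,\theta)$ is almost surely constant. Apply this to a countable dense set of labels. Continuity and normalization then determine the density. ∎

## C Proof for Section 5

Let $Q^n$ be the law of $n$ pairs with independent inputs from $\nu_X$ and labels drawn sequentially from $p_\lambda$. It has full support. Let $\mathcal M_n$ be the compact convex set of mixtures of the laws $\nu^n$, where $\nu$ has input marginal $\nu_X$. Let $M^*$ minimize $\mathrm{KL}(M\|Q^n)$ over $\mathcal M_n$, and call the minimum $\varepsilon_n$.

The information projection inequality for convex sets (Csiszár, 1975) states that

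$$
\mathrm{KL}(M\|Q^n)\ge\mathrm{KL}(M\|M^*)+\varepsilon_n\qquad\text{for all }M\in\mathcal M_n.
$$

Let $r$ be the posterior predictive of a prior that represents $M^*$. Taking $M=\nu^n$ and using the chain rule gives $\mathcal R_n(p_\lambda,\nu)-\mathcal R_n(r,\nu)\ge\varepsilon_n$. By the data processing inequality, $\varepsilon_n$ is nondecreasing in $n$.

If the model is not a Dirichlet product on $\mathcal X_0$, Theorem 3.2 shows that some $Q^{n_0}$ is not exchangeable. Then $\varepsilon:=\varepsilon_{n_0}>0$, which proves the first assertion of Corollary 5.1.

If the model is a Dirichlet product, then $Q^n\in\mathcal M_n$. For any rule $r$, average $\mathcal R_n(r,\nu)-\mathcal R_n(p_\lambda,\nu)$ over the matching prior. The result is the KL divergence from $Q^n$ to the joint law generated by $r$. It is nonnegative, which proves the second assertion. ∎
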